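\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem*{remark}{Remark}

\newcommand{\BS}{\boldsymbol}
\newcommand{\T}{{\BS{\theta}}}
\newcommand{\Th}{{\hat{\T}}}
\newcommand{\Tt}{{\tilde{\T}}}
\newcommand{\bphi}{\BS{\phi}}
\newcommand{\bpsi}{\BS{\psi}}
\newcommand{\bpi}{\BS{\pi}}
\newcommand{\bPi}{\BS{\Pi}}
\newcommand{\bet}{\BS{\eta}}
\newcommand{\bnu}{\BS{\nu}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
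\newcommand{\scrA}{\mathcal{A}}
\newcommand{\scrG}{\mathcal{G}}
\newcommand{\scrS}{\mathcal{S}}
\newcommand{\scrX}{\mathcal{X}}

\begin{document}

\title{Learning Policies for Markov Decision Processes from Data:\\
An Elementary Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of learning a sparse Boltzmann policy for a Markov
decision process from sampled state-action pairs. Hanawal, Liu, Zhu and
Paschalidis proved that $\ell_1$-constrained logistic regression with $n$
features attains average-reward regret $O(\sqrt{\epsilon})$ from
$\log n\cdot\mathrm{poly}(1/\epsilon)$ samples. We give a short proof of
their theorem, for the same algorithm and all four of their condition
numbers, from the inequalities of Jensen and Hoeffding. Randomly rounding
the policy parameter to a finite set changes the expected loss very
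little at every state-action pair, so a union bound over that set
suffices. No covering numbers, symmetrization or contraction inequalities
are needed. The resulting sample size is explicit and does not depend on
the number of actions.
\end{abstract}

\section{Introduction}

When a Markov Decision Process (MDP) is too large to solve, or its
dynamics are unknown, one may still learn to control it by watching an
expert. A natural method is to fit a parameterized policy to the expert's
actions by maximum likelihood. Two things must then be shown. The fit has
to generalize to unseen states, and its errors must not shift the
long-run distribution of the states too far.

Hanawal, Liu, Zhu and Paschalidis \cite{HLZP} established both for
Boltzmann policies that use few of $n$ given features. Their main result
\cite[Thm.~5.1]{HLZP} bounds the loss in average reward when the number
of samples is only logarithmic in $n$. The purpose of this paper is to
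prove that result by elementary means.

\subsection{Related Work}

Most of the work in \cite{HLZP} goes into generalization. Following Ng's
treatment of two actions \cite{Ng}, the authors combine Pollard's uniform
deviation inequality \cite{Pollard}, Zhang's covering numbers for linear
classes \cite{Zhang}, a new lemma that multiplies covers across actions,
and a hold-out bound.

The other standard route to such estimates is Rademacher complexity. It
requires symmetrization, concentration of a supremum, a maximal
inequality and, for several actions, a vector contraction theorem such as
Maurer's \cite{Maurer}. See \cite{AGL} for an application to sparse
multinomial logistic regression. Foster, Block and Misra \cite{FBM}
analyze log-loss imitation learning over a finite horizon in terms of the
complexity of the policy class, which for the present class would still
have to be bounded. We know of no other published proof of
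\cite[Thm.~5.1]{HLZP}.

The ideas we use are classical. Replacing a point of a convex hull by an
average of random vertices is Maurey's method \cite{Pisier}, which also
underlies \cite{Zhang}. Taking a union bound over these averages and then
taking expectations, without building a cover, is how Schapire, Freund,
Bartlett and Lee \cite{SFBL} prove their margin bound. Barron, Huang, Li
and Luo \cite{BHLL} apply random rounding to $\ell_1$-penalized
log-density estimation (see also \cite{CB}), and our
Lemma~\ref{lem:round} should be regarded as a conditional version of
their estimate for the normalizing constant. A related use of the gap in
Jensen's inequality is the derandomization of PAC-Bayes bounds in
\cite{LCG}.

On the Markov chain side, we keep the division of the regret into two
parts from \cite{HLZP}. The condition numbers go back to Schweitzer,
Meyer and Seneta and are surveyed in \cite{CM}. We prove what we need
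about them.

\subsection{Contributions}

We show that a single pointwise inequality, Lemma~\ref{lem:round},
replaces all the empirical process theory in the analysis. A cover must
supply one point that approximates the scores of all $H$ actions
together. A random rounding only has to be accurate in expectation, and
expectation passes through the sum over actions. The multi-action case
therefore takes no more effort than the binary one. The same estimate
handles both training and validation. Apart from Hoeffding's
inequalities, stated in (\ref{eq:hoeffding}), the proof uses only
convexity and basic facts about finite Markov chains.

With the other parameters fixed, our sample size is
$O(\epsilon^{-3}\log n)$, uniformly in $H$. The estimates in \cite{HLZP}
give $\epsilon^{-4}\log n$ times a power of $H$. We do not claim that our
exponent is optimal: a direct use of vector contraction gives
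$\epsilon^{-2}$, with a factor that grows with $H$.

Sections~\ref{sec:setup} and~\ref{sec:alg} recall the model and the
algorithm. Section~\ref{sec:loss} bounds the log-loss. The regret bound
is stated in Section~\ref{sec:regret} and proved in
Section~\ref{sec:proof}, and Section~\ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notational conventions.} Vectors are columns, a prime is
a transpose, $\be$ is the all-ones vector, $\bI$ is the identity, and
logarithms are natural. Matrices act on distributions from the right, so
$\|\bM\|_1=\max\{\|\bv'\bM\|_1:\|\bv\|_1\le1\}$, the largest absolute row
sum. (The matrix norm is not defined in \cite{HLZP}; this is the meaning
required by the proof of Lemma~6.2 there.) For positive probability
vectors, $D(\bp\|\bq)=\sum_i p_i\log(p_i/q_i)$ is the Kullback-Leibler
divergence.

\section{Problem Formulation}\label{sec:setup}

The setting is that of \cite{HLZP}. An MDP has a finite state set
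$\scrX$, a set $\scrA$ of $H$ actions, transition probabilities
$P(y|x,a)$ and rewards $R(x,a)$. Put $R_{\max}=\max_{x,a}|R(x,a)|$. Given
features $\bphi:\scrX\times\scrA\to[0,1]^n$, each $\T\in\real^n$ defines
the \emph{Randomized Stationary Policy (RSP)}
\[
\mu_\T(a|x)=\frac{\exp\{\T'\bphi(x,a)\}}
{\sum_{b\in\scrA}\exp\{\T'\bphi(x,b)\}}.
\]
Under this policy the states form a Markov chain with matrix $\bP_\T$,
where $P_\T(y|x)=\sum_a\mu_\T(a|x)P(y|x,a)$. Each such chain is assumed
irreducible and aperiodic. Write $\bpi_\T$ for its stationary
distribution. The stationary state-action distribution and the average
reward are
\[
\eta_\T(x,a)=\pi_\T(x)\mu_\T(a|x),\qquad
\overline R(\T)=\sum_{x,a}\eta_\T(x,a)R(x,a).
\]

The expert's parameter $\T^*$ has at most $r$ non-zero entries, where
$1\le r<n$, and each has absolute value at most $K>0$. Thus
$\|\T^*\|_1\le rK$. The learner receives $m$ independent draws from
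$\bet_{\T^*}$ and returns an estimate $\Th$. Its \emph{regret} is
$\overline R(\T^*)-\overline R(\Th)$.

\section{Estimating the policy}\label{sec:alg}

Let $\ell_\T(x,a)=-\log\mu_\T(a|x)$. The log-loss of $\T$ and its
empirical version on a sample $\scrS$ are
\[
L(\T)=\sum_{x,a}\eta_{\T^*}(x,a)\,\ell_\T(x,a),\qquad
\hat L_\scrS(\T)=\frac1{|\scrS|}\sum_{(x,a)\in\scrS}\ell_\T(x,a),
\]
where samples are counted with multiplicity.

\begin{algo}[\cite{Ng,HLZP}]\label{alg}
Fix a constant $\gamma\in(0,1)$ and a radius $C\ge rK$. Divide the data
into $\scrS_1$, of size $(1-\gamma)m$, and $\scrS_2$, of size $\gamma m$.
\begin{itemize}
\item \emph{Training.} For each $B$ in the list $0,1,2,4,\ldots,C$, let
$\T_B$ minimize $\hat L_{\scrS_1}$ over the ball $\|\T\|_1\le B$.
\item \emph{Validation.} Return a candidate $\Th$ that minimizes
$\hat L_{\scrS_2}$ among the $\T_B$.
\end{itemize}
Ties may be broken in any way.
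\end{algo}

\section{Log-loss performance}\label{sec:loss}

The goal of this section is an explicit form of \cite[Thm.~4.3]{HLZP}.

\begin{thm}\label{thm:loss}
Let $\epsilon>0$ and $0<\delta<1$, and suppose that
\begin{equation}\label{eq:m}
\min\{\gamma,1-\gamma\}\,m\ \ge\ \frac{288\,C^2}{\epsilon^2}
\left(\Big\lceil\frac{6C^2}{\epsilon}\Big\rceil\log(2n)
+\log\frac4\delta\right).
\end{equation}
Then, with probability at least $1-\delta$, the output of
Algorithm~\ref{alg} satisfies $L(\Th)-L(\T^*)\le2\epsilon/3$.
\end{thm}

We recall Hoeffding's inequalities \cite{Hoeffding}. If $Y$ is the
average of $k$ independent random variables, each confined to an interval
of length $2c>0$, then for all $t>0$
\begin{equation}\label{eq:hoeffding}
\E e^{Y}\le e^{\E Y+c^2/(2k)},\qquad
\mathbb P\big[|Y-\E Y|>t\big]\le2e^{-kt^2/(2c^2)}.
\end{equation}

For a fixed pair $(x,a)$, the loss can be written as
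\begin{equation}\label{eq:lse}
\ell_\T(x,a)=\log\sum_{b\in\scrA}e^{\T'\bpsi_b},\qquad
\bpsi_b=\bphi(x,b)-\bphi(x,a)\in[-1,1]^n.
\end{equation}
It is therefore convex in $\T$, and it lies in $[\log H-B,\,\log H+B]$
whenever $\|\T\|_1\le B$.

Fix $B>0$ and an integer $k\ge1$. The ball $\|\T\|_1\le B$ is the convex
hull of its $2n$ vertices. Let $\scrG$ be the set of all averages of $k$
vertices, with repetitions allowed. Then $\scrG$ lies in the ball and
$|\scrG|\le(2n)^k$.

\begin{lemma}\label{lem:round}
For each $\T$ with $\|\T\|_1\le B$ there is a random point $\Tt$ of
$\scrG$ such that
\begin{equation}\label{eq:round}
0\le\E\,\ell_\Tt(x,a)-\ell_\T(x,a)\le\frac{B^2}{2k}
\qquad\text{for all }(x,a).
\end{equation}
\end{lemma}

\begin{proof}
Choose a distribution on the vertices with mean $\T$, and let $\Tt$ be
the average of $k$ independent draws from it. The lower bound is Jensen's
inequality. For the upper bound, $\Tt'\bpsi_b$ has mean $\T'\bpsi_b$ and
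is an average of $k$ independent variables in $[-B,B]$. Concavity of the
logarithm and (\ref{eq:hoeffding}) give
\[
\E\,\ell_\Tt(x,a)\le\log\sum_b\E\,e^{\Tt'\bpsi_b}
\le\log\sum_b e^{\T'\bpsi_b+B^2/(2k)}
=\ell_\T(x,a)+\frac{B^2}{2k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:unif}
Let $t>0$ and $k=\lceil B^2/(2t)\rceil$, and let $\scrS$ consist of $s$
independent draws from $\bet_{\T^*}$. With probability at least
$1-2(2n)^ke^{-st^2/(2B^2)}$,
\[
|\hat L_\scrS(\T)-L(\T)|\le2t\qquad
\text{for all $\T$ with }\|\T\|_1\le B.
\]
\end{lemma}

\begin{proof}
Put $\Delta=\hat L_\scrS-L$. On the ball, the loss ranges over an
interval of length $2B$. By (\ref{eq:hoeffding}) and a union bound,
$|\Delta|\le t$ throughout $\scrG$ with the stated probability. Fix a
sample for which this holds.

Given $\T$ in the ball, take $\Tt$ from Lemma~\ref{lem:round}; below,
$\E$ refers to $\Tt$ alone. Averaging (\ref{eq:round}) over $\scrS$ and
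over $\bet_{\T^*}$ shows that $\E\hat L_\scrS(\Tt)-\hat L_\scrS(\T)$ and
$\E L(\Tt)-L(\T)$ both lie in $[0,t]$. Their difference
$\E\Delta(\Tt)-\Delta(\T)$ thus lies in $[-t,t]$. Since $\Tt\in\scrG$, we
also have $|\E\Delta(\Tt)|\le t$. Hence $|\Delta(\T)|\le2t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Apply Lemma~\ref{lem:unif} to $\scrS_1$ and to $\scrS_2$, with $B=C$ and
$t=\epsilon/12$. By (\ref{eq:m}), each application fails with probability
at most $\delta/2$. Suppose neither fails. The ball of radius $C$
contains $\Th$, $\T_C$ and $\T^*$, so the validation and training steps
give, respectively,
\begin{align*}
L(\Th)&\le\hat L_{\scrS_2}(\Th)+2t
\le\hat L_{\scrS_2}(\T_C)+2t\le L(\T_C)+4t,\\
L(\T_C)&\le\hat L_{\scrS_1}(\T_C)+2t
\le\hat L_{\scrS_1}(\T^*)+2t\le L(\T^*)+4t.
\end{align*}
Therefore $L(\Th)-L(\T^*)\le8t=2\epsilon/3$.
\end{proof}

\begin{remark}
Although it is not needed below, one can also recover the benefit of
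validation when $C$ is much larger than $rK$. Suppose the candidates are
computed from $\scrS_1$ alone, and let $N$ be their number. Let
$B\le\max\{1,2rK\}$ be the first listed radius that is at least $rK$. Use
Lemma~\ref{lem:unif} on $\scrS_1$ with this $B$. Conditionally on
$\scrS_1$, use (\ref{eq:hoeffding}) on $\scrS_2$ for each candidate. The
last display then holds with $\T_B$ in place of $\T_C$. So it suffices
that $(1-\gamma)m$ be at least the right side of (\ref{eq:m}) with $B$ in
place of $C$, and that $\gamma m\ge288\,C^2\epsilon^{-2}\log(4N/\delta)$.
\end{remark}

\section{Bounds on Regret}\label{sec:regret}

How much reward a small excess log-loss can cost depends on the
sensitivity of the learned policy's stationary distribution.

\subsection{Main Result}

\begin{defi}
Let $\bA_\T=\bI-\bP_\T$. The \emph{fundamental matrix} of the chain is
$\bZ_\T=(\bA_\T+\be\bpi_\T')^{-1}$. The \emph{group inverse} $\bA_\T^\#$
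is the unique matrix $\bM$ that commutes with $\bA_\T$ and satisfies
$\bA_\T\bM\bA_\T=\bA_\T$ and $\bM\bA_\T\bM=\bM$.
\end{defi}

\begin{defi}
For a matrix $\bM$ whose rows have a common sum, the \emph{ergodic
coefficient} is
$\tau(\bM)=\max\{\|\bv'\bM\|_1:\ \bv'\be=0,\ \|\bv\|_1\le1\}$.
\end{defi}

\begin{thm}[{\cite[Thm.~5.1]{HLZP}}, with an explicit sample size]
\label{thm:main}
Let $\epsilon>0$ and $0<\delta<1$, and run Algorithm~\ref{alg} on $m$
samples, where $m$ satisfies (\ref{eq:m}). With probability at least
$1-\delta$,
\[
|\overline R(\T^*)-\overline R(\Th)|
\le\sqrt{2\epsilon\log2}\;R_{\max}(1+\kappa)
\]
holds for each of the following condition numbers:
\begin{itemize}
\item $\kappa=\|\bZ_\Th\|_1$;
\item $\kappa=\|\bA_\Th^\#\|_1$;
\item $\kappa=1/(1-\tau(\bP_\Th))$, the bound being vacuous if
$\tau(\bP_\Th)=1$;
\item $\kappa=\tau(\bZ_\Th)=\tau(\bA_\Th^\#)$.
\end{itemize}
\end{thm}

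Since $n\ge2$, the right side of (\ref{eq:m}) is at most
\[
576\,C^2\epsilon^{-2}\big(6C^2/\epsilon+1+\log(4/\delta)\big)\log n.
\]
As $\gamma$ is a constant, the required sample size has the form
$(\log n)\cdot\mathrm{poly}(r,K,C,H,\log(1/\delta),1/\epsilon)$ asserted
in \cite{HLZP}, with a polynomial in which $H$ does not appear.

\section{Proof of the Main Result}\label{sec:proof}

In this section $\bP,\bA,\bZ,\bA^\#$ and $\bpi$ refer to the policy
$\Th$. We compare the two stationary state-action distributions through
\[
\nu(x,a)=\pi_{\T^*}(x)\,\mu_\Th(a|x),
\]
in which the expert supplies the state and the learner the action. Put
$d=\|\bet_{\T^*}-\bnu\|_1$ and $\bw=\bpi_{\T^*}-\bpi$. Summing over
actions gives $\|\bnu-\bet_\Th\|_1=\|\bw\|_1$, so
\begin{equation}\label{eq:split}
|\overline R(\T^*)-\overline R(\Th)|
\le R_{\max}\|\bet_{\T^*}-\bet_\Th\|_1
\le R_{\max}\,(d+\|\bw\|_1).
\end{equation}

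The first term is controlled by Pinsker's inequality. We include its
usual derivation from (\ref{eq:hoeffding}); see \cite[Ch.~4]{BLM}.

\begin{lemma}\label{lem:pinsker}
$d^2/2\le D(\bet_{\T^*}\|\bnu)=L(\Th)-L(\T^*)$.
\end{lemma}

\begin{proof}
Write $\bet=\bet_{\T^*}$. The equality holds because
$\log(\eta/\nu)=\ell_\Th-\ell_{\T^*}$. The inequality is trivial if
$d=0$. Otherwise, $f=d\cdot\operatorname{sign}(\eta-\nu)$ takes values in
$[-d,d]$ and satisfies $\E_{\bet}f-\E_{\bnu}f=d^2$. By Jensen's
inequality and (\ref{eq:hoeffding}) with $k=1$,
\[
\E_{\bet}f-D(\bet\|\bnu)=\E_{\bet}\log\frac{\nu e^f}{\eta}
\le\log\E_{\bnu}e^f\le\E_{\bnu}f+\frac{d^2}2.
\]
Rearranging gives the claim.
\end{proof}

The second term is small because the expert's state distribution is
nearly stationary for the learner.

\begin{lemma}\label{lem:chain}
$\|\bw\|_1\le\kappa d$ for each $\kappa$ in Theorem~\ref{thm:main}.
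\end{lemma}

\begin{proof}
Let $\bv'=\bw'\bA=\bpi_{\T^*}'-\bpi_{\T^*}'\bP$. By stationarity of
$\bpi_{\T^*}$ under the expert's policy,
\[
v(y)=\sum_{x,a}\big(\eta_{\T^*}(x,a)-\nu(x,a)\big)P(y|x,a),
\]
so $\|\bv\|_1\le d$ and $\bv'\be=0$.

Next we recall the identity $\bA^\#=\bZ-\bPi$ of \cite{Meyer}, where
$\bPi=\be\bpi'$. To check it, note that $\bA\bPi=\bPi\bA=\mathbf0$ and
$\bPi^2=\bPi$. Hence $\bZ\bPi=\bPi\bZ=\bPi$ and
$\bA\bZ=\bZ\bA=\bI-\bPi$, so $\bZ-\bPi$ satisfies the three defining
relations. In particular, $\bZ$ and $\bA^\#$ act alike on row vectors
with zero sum, and $\tau(\bZ)=\tau(\bA^\#)$.

Since $\bw'\be=0$, we have $\bv'=\bw'(\bA+\bPi)$, and therefore
\[
\bw'=\bv'\bZ=\bv'\bA^\#.
\]
This proves the lemma for the first, second and fourth choices of
$\kappa$. For the third, $\bw'=\bv'+\bw'\bP$ gives
$\|\bw\|_1\le d+\tau(\bP)\|\bw\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
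By Theorem~\ref{thm:loss} and Lemma~\ref{lem:pinsker}, with probability
at least $1-\delta$ we have $d^2\le4\epsilon/3<2\epsilon\log2$. By
(\ref{eq:split}) and Lemma~\ref{lem:chain},
$|\overline R(\T^*)-\overline R(\Th)|\le R_{\max}(1+\kappa)\,d$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have derived the regret bound of \cite{HLZP} from the inequalities of
Jensen and Hoeffding. The factor $\log n$ comes from counting averages of
vertices of the $\ell_1$ ball. The number of actions disappears because
rounding inflates the expectation of each term in (\ref{eq:lse}) by at
most the same factor.

\end{document}
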